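\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate,amsthm,amsmath,amssymb,algorithm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\TT}{\mathcal T}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bn}{\mathbf n}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bP}{\mathbf P}
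\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{\Large\bfseries Sharp Thresholds for Deterministic Goldstein Stationarity\\
with Subspace Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{Abstract.}
We ask whether the exponential deterministic lower bound for
$(\delta,\epsilon)$-Goldstein stationarity in $\RR^d$ survives when each oracle
call gives global information on an affine subspace of dimension $k$. Fix the
Lipschitz bound $L$, the initial gap $\Delta$, a radius $\delta<\Delta/L$, and a
tolerance $\epsilon<L$, and let $k/d\to\lambda$. If each call minimizes the
objective plus an arbitrary model term over the subspace, the optimal number of
calls is exponential in $d$ when $(\epsilon/L)^2<1-\lambda$ and bounded when
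$(\epsilon/L)^2>1-\lambda$. If each call reveals the whole restriction to the
subspace, the same holds with $1-2\lambda$ in place of $1-\lambda$. We determine
the exact exponential rates. We also determine the thresholds and rates when one
Clarke subgradient, chosen by the oracle, is available at each point. In
particular, restrictions to two equal coordinate blocks allow a deterministic
dimension-free bound $O(\delta^{-1}\epsilon^{-5})$, whereas restrictions to three
equal blocks require exponentially many calls if $\epsilon<L/\sqrt3$.

\medskip\noindent\textbf{Key words.}
Goldstein stationarity, subspace methods, block coordinate methods, nonlocal
oracles, deterministic query complexity

\medskip\noindent\textbf{MSC codes.} 90C60, 90C26, 90C56, 68Q25
\par}

\section{Introduction}

Many optimization methods learn about the objective by solving subproblems. Exact
line search, block coordinate minimization, proximal alternating minimization,
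and subspace methods all optimize over an affine subspace and then choose another
one \cite{Tseng,Yuan}. A subproblem solution depends on infinitely many function
values. Lower bounds for oracles that act at a single point therefore do not
limit the number of subproblems such a method needs.

We study this number for an $L$-Lipschitz function $f:\RR^d\to\RR$ that is bounded
below and may be neither smooth nor convex. The target is a
$(\delta,\epsilon)$-Goldstein stationary point \cite{Goldstein}: a point whose
$\delta$-neighborhood contains Clarke subgradients with a convex combination of
norm at most $\epsilon$. Randomized algorithms reach this target with a
dimension-free number of gradients \cite{Zhang,Davis}, or with polynomially many
function values \cite{LZJ}.

Deterministic algorithms are much weaker. Ding and Yuan \cite{DY} and Kornowski
\cite{Kornowski} proved that they need $\exp(\Omega(d))$ calls to a local oracle.
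The bound of \cite{DY} applies for $\epsilon<L/3$ and small $\delta$. That paper
also shows that, in this range, function values alone and complete local
information both lead to complexity $\exp(\Theta(d))$, and that one subgradient per
call gives a dimension-free bound once $\epsilon>L/\sqrt2$. Thus no additional
information at a point removes the obstruction at small $\epsilon$. We determine
how far the lower bound extends when the point is replaced by a subspace.

\subsection{Contributions}

We consider two oracles acting on adaptively chosen affine subspaces of dimension
at most $k$. The \emph{minimization oracle} returns a global minimizer of $f+\psi$
on the subspace and its $f$-value, where the algorithm chooses $\psi$. The
\emph{restriction oracle} returns $f$ on the entire subspace. Either may be
supplemented by calls that return one Clarke subgradient, selected by the oracle.

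Let $\Delta$ bound the initial gap. Fix $L$, $\Delta$, $\delta<\Delta/L$, and
$\epsilon<L$, and let $d\to\infty$ with $k/d\to\lambda<1$. We prove that the
deterministic query complexity is exponential in $d$ if $(\epsilon/L)^2$ is below
the following threshold, and bounded if it is above.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & without subgradients & with one subgradient\\ \hline
minimization oracle & $1-\lambda$ & $(1-\lambda)/(2-\lambda)$\\
restriction oracle & $1-2\lambda$ & $(1-2\lambda)/(2-2\lambda)$
\end{tabular}
\end{center}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give the nonasymptotic bounds.
Theorem~\ref{thm:rate} gives the exact exponential rate below each threshold.

For example, suppose that each step minimizes globally over any $99\%$ of the
dimensions. Every deterministic method of this kind still needs exponentially many
steps when $\epsilon<L/10$. The lower bound already holds for semialgebraic
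objectives.

In the other direction, the restriction oracle removes all dimension dependence
once $k\ge d/2$. For every $\delta>0$ and $\epsilon<L$, a deterministic algorithm
then needs $O\bigl((L/\epsilon)^4(1+\Delta/(\delta\epsilon))\bigr)$ calls and no
subgradients. Apart from evaluating $f$, it minimizes a linear perturbation of $f$
over balls in one coordinate block and \emph{maximizes} it over balls in the
complementary block. By the first row of the table, the maximization steps cannot
be dispensed with.

The factor $2$ between the two rows has a simple origin. To exclude a descent
direction using values, one needs an upper bound on $f$ at one point and a lower
bound at another. A minimization call gives lower bounds on a $k$-dimensional set
but an upper bound at only one point. A restriction call gives both kinds of bound
on a $k$-dimensional set, and the differences between two such sets can fill $2k$
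dimensions.

\subsection{Related work}

\paragraph{Deterministic lower bounds.}
Bounds linear in $d$ were proved in \cite{Jordan,TianSo}. The exponential bounds are
$((L-\epsilon)/(2\epsilon))^{(d-2)/2}$ in \cite[Theorem~2.2]{DY} and, for
$\epsilon<L/32$ and large $d$, $(L/(32\epsilon))^{d/2}$ in
\cite[Theorem~3.1]{Kornowski}. Constrained problems are treated in \cite{DY2}. All
these results concern local oracles. We borrow from \cite{DY,Kornowski} the
constant responses, the random direction avoiding pairwise differences, and the
final truncation. Our envelopes are of McShane type \cite{McShane}, and Kornowski
uses a closely related support-function extension. The objectives in
\cite{DY,Kornowski} have a nonzero constant gradient near each query, so they
cannot vanish on arbitrary subspaces through the queries. We realize the
prescribed subgradient as a limit of gradients instead.

\paragraph{Block methods and line search.}
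For smooth functions, limit points of exact two-block minimization are stationary
\cite{GS}, and this can fail with three blocks \cite{Powell}. Our distinction
between two and three blocks concerns the information available to all
deterministic algorithms. It is also known that a line search can replace random
sampling if it supplies a subgradient adapted to the search direction; see
\cite{Jordan,KongLewis} for implementations under regularity assumptions. Our
oracles do not supply such a subgradient. Appendix~\ref{app:line} explains why no
exponential lower bound could allow one.

\paragraph{Affine approximation.}
A Lipschitz function is nearly affine around the midpoint of a segment on which
its slope is nearly maximal. This principle is classical in differentiability
theory \cite{Fitzpatrick,Preiss,BJLPS}, as is the addition of a linear function to
obtain mean value estimates. Our algorithm turns it into a finite search that uses
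only subspace calls. The resulting vectors are combined by the perceptron update
\cite{Novikoff}, much as gradients are combined in \cite{Zhang,Davis}.

\paragraph{Organization.}
The model and the results are in Section~\ref{sec:model}.
Section~\ref{sec:construction} builds the hard objective, and
Section~\ref{sec:lower} derives the lower bound from it. The algorithm is in
Section~\ref{sec:upper}, followed by a discussion in Section~\ref{sec:discussion}.
Appendix~\ref{app:rate} computes the exponential rates, and
Appendix~\ref{app:line} treats line search with the entire subdifferential.

\section{Problem formulation and complexity bounds}\label{sec:model}

\subsection{Notation and preliminaries}

We use the Euclidean norm and write $\BB_r(\bx)$ for a closed ball, with
$\BB_r=\BB_r(\mathbf0)$. A \emph{$k$-flat} is a nonempty affine subspace of
dimension at most $k$; in particular, a point is a $k$-flat. For an $L$-Lipschitz
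function $f$, put
\[
f^\circ(\bx;\bv)=\limsup_{\by\to\bx,\ \tau\downarrow0}
\frac{f(\by+\tau\bv)-f(\by)}{\tau}.
\]
The Clarke subdifferential $\partial f(\bx)\subseteq\BB_L$ is the nonempty compact
convex set with support function $f^\circ(\bx;\cdot)$, and its graph is closed
\cite[Section~2.1]{Clarke}. By Lebourg's theorem \cite[Theorem~2.3.7]{Clarke},
$f(\by)-f(\by')=\ip{\bg}{\by-\by'}$ for some subgradient $\bg$ at a point of the
segment $[\by',\by]$.

The Goldstein subdifferential
$\partial_\delta f(\bx)=\conv\bigcup_{\by\in\BB_\delta(\bx)}\partial f(\by)$ is
compact \cite[Lemma~2.1]{DY}. We call $\bx$ $(\delta,\epsilon)$-Goldstein
stationary, or simply \emph{stationary}, if
$\dist(\mathbf0,\partial_\delta f(\bx))\le\epsilon$. Normalizing the element of
least norm shows that $\bx$ is nonstationary if and only if some unit vector $\bu$
satisfies
\begin{equation}\label{eq:separation}
\ip{\bg}{\bu}>\epsilon\qquad\text{for all }\bg\in\partial_\delta f(\bx).
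\end{equation}

For $0<a\le1$ and $0<\xi<1$, let
\[
D(a,\xi)=a\log\frac a\xi+(1-a)\log\frac{1-a}{1-\xi},
\]
with natural logarithms and $0\log0=0$. Let $1\le m<n$, and let $X$ be the squared
distance from a uniform unit vector in $\RR^n$ to a fixed linear subspace of
codimension $m$. Then $X$ has the law $\operatorname{Beta}(m/2,(n-m)/2)$, and
\cite[Lemma~2.2]{DG} states that
\begin{equation}\label{eq:tail}
\PP(X\le\xi)\le\exp\Bigl(-\frac n2D\bigl(\tfrac mn,\xi\bigr)\Bigr)
\qquad(0<\xi<m/n).
\end{equation}

\subsection{Function class, oracles, and query counts}

Given $\bx_0\in\RR^d$ and $L,\Delta>0$, let $\mathcal F$ be the class of
$L$-Lipschitz functions on $\RR^d$ with $f(\bx_0)-\inf f\le\Delta$. Throughout,
$1\le k\le d$, $\delta>0$, and $0<\epsilon<L$. There are three kinds of call.
\begin{itemize}
\item A \emph{minimization call} specifies a $k$-flat $V$ and a function
$\psi:V\to\RR\cup\{+\infty\}$ that attains a finite minimum. It returns some global
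minimizer $\by$ of $f+\psi$ on $V$ together with $f(\by)$, or reports that none
exists. The term $\psi$ may be zero, a proximal term, or a linear function plus the
indicator of a ball, among other choices.
\item A \emph{restriction call} specifies a $k$-flat $V$ and returns the function
$f|_V$.
\item A \emph{subgradient call} specifies a point $\bq$ and returns $f(\bq)$ and
some element of $\partial f(\bq)$. We regard $\{\bq\}$ as the flat of this call.
\end{itemize}
We study four models: minimization or restriction calls, with or without
subgradient calls. In each of them a function value costs one call.

A deterministic algorithm is a rule that maps the parameters and the previous
responses to the next call or to an output point. Only calls are charged. Let $\TT$
be the least $T$ for which some deterministic algorithm outputs a stationary point
within $T$ calls, for every $f\in\mathcal F$ and all valid responses.

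The following parameters let us treat the four models together:
\begin{equation}\label{eq:parameters}
\begin{gathered}
\theta=\frac\epsilon L,\qquad
c=\begin{cases}1&\text{without subgradient calls},\\
\sqrt{1-\theta^2}&\text{with subgradient calls},\end{cases}
\qquad t=\frac\theta c,\\
p=\begin{cases}k&\text{for minimization calls},\\
2k&\text{for restriction calls}.\end{cases}
\end{gathered}
\end{equation}
In this notation every threshold in the introduction reads $t^2=1-p/d$.

\subsection{Main theorems}

\begin{theorem}[Lower bound for subspace oracles]\label{thm:lower}
In any of the four models, put $m=d-p-2$, and assume $\delta<\Delta/L$ and
$t^2<m/(d-1)$. Let $T\ge0$ be an integer with
\begin{equation}\label{eq:budget}
T+2<\exp\Bigl(\frac{d-1}4\,D\bigl(\tfrac m{d-1},t^2\bigr)\Bigr).
\end{equation}
For every deterministic algorithm there are a semialgebraic $f\in\mathcal F$ and
valid responses with the following properties. The flats of the first $T$ calls
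contain no stationary point, and an output produced within $T$ calls is not
stationary. In particular, $\TT>T$.
\end{theorem}

Since $(1-a)\log(1-a)\ge-a$, the right side of \eqref{eq:budget} is at least
$(m/(e\,d\,t^2))^{m/4}$. For fixed $d$ and $k$, the lower bound is therefore of
order at least $(L/\epsilon)^{(d-p-2)/2}$ as $\epsilon\downarrow0$.

\begin{theorem}[Dimension-free upper bounds]\label{thm:upper}
There is an absolute constant $C$ such that the following hold for every
$\delta>0$.
\begin{enumerate}[(i)]
\item With restriction calls and $2k\ge d$,
\[
\TT\le C\Bigl(\frac L\epsilon\Bigr)^4\Bigl(1+\frac\Delta{\delta\epsilon}\Bigr).
\]
The algorithm uses only function values and translates of two fixed complementary
coordinate subspaces.
\item In any of the four models, assume $p\le d$ and $t^2>1-p/d$, and put
$\gamma=c^2(t^2-1+p/d)$. Then
\[
\TT\le C\gamma^{-6}\Bigl(1+\frac\Delta{L\delta\gamma}\Bigr).
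\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Thresholds and exact exponential rates]\label{thm:rate}
Fix one of the four models and fix $L,\Delta,\delta,\epsilon$ with
$\delta<\Delta/L$. Let $d\to\infty$ and $k=k(d)$, with $1-p/d\to\rho$. If
$t^2>\rho$, then $\TT=O(1)$. If $t^2<\rho$, then
\[
\lim_{d\to\infty}\frac{\log\TT}d=
\begin{cases}
\frac14D(\rho,t^2)&\text{for restriction calls},\\[2pt]
\frac12D(\rho,\xi_*)&\text{for minimization calls},
\end{cases}
\]
where $\xi_*$ is the unique solution in $(t^2,\rho)$ of
\begin{equation}\label{eq:xi}
D(\rho,\xi)=\rho\log(\xi/t^2).
\end{equation}
\end{theorem}

The solution exists and is unique because, on this interval, the left side of
\eqref{eq:xi} decreases to zero and the right side increases from zero.

\section{A construction for finitely many flats}\label{sec:construction}

\subsection{Overview of the construction}

The adversary will answer every subspace call as if the objective were zero. To
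justify such an answer to a restriction call, $f$ must vanish on the flat. For a
minimization call, it suffices that $f$ be nonnegative on the flat and vanish at the
returned point. Accordingly, a \emph{configuration of size $N$} consists of
$k$-flats $V_1,\dots,V_N$ and sets $Z_i\subseteq V_i$, where $Z_i=V_i$ in the
restriction models and $Z_i$ is one point in the minimization models. We write
\[
S=\bigcup_iV_i,\qquad Z=\bigcup_iZ_i.
\]

We first choose a direction $\bu$ that is far from every line spanned by a vector
in $S-Z$. Two envelopes, both increasing along $\bu$, then enforce $f\ge0$ on $S$
and $f=0$ on $Z$. The envelopes differ on a dense open set. In the gap between them
we place affine pieces that produce the subgradient responses.

\subsection{Choice of direction}

Let $W_{ij}$ be the orthogonal projection onto $\be_1^\perp$ of the linear span of
$V_j-Z_i$. Since $V_j-Z_i$ is a $p$-flat, $\dim W_{ij}\le p+1$. Call an integer $N$
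\emph{avoidable} if every configuration of size at most $N$ admits a unit vector
$\bv\in\be_1^\perp$ with
\begin{equation}\label{eq:avoid}
\dist(\bv,W_{ij})>t\qquad\text{for all }i,j.
\end{equation}

\begin{lemma}[A direction far from all differences]\label{lem:direction}
Under the assumptions of Theorem~\ref{thm:lower}, $T+2$ is avoidable.
\end{lemma}

\begin{proof}
Enlarge each $W_{ij}$ to dimension exactly $p+1$, so that its codimension in
$\be_1^\perp$ is $m$. Take $\bv$ uniform on the unit sphere of $\be_1^\perp$. By
\eqref{eq:tail} with $n=d-1$, condition \eqref{eq:avoid} fails with probability at
most $(T+2)^2\exp(-\frac n2D(\frac mn,t^2))$. This is less than one by
\eqref{eq:budget}.
\end{proof}

\subsection{Construction of an auxiliary function}

\begin{lemma}[Prescribed values on flats and subgradients at points]
\label{lem:function}
Let $Z\subseteq S$ be nonempty finite unions of $(d-2)$-flats, and let
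$Q\subseteq Z$ be nonempty and finite. Let $\bu$ be a unit vector and
$0<\alpha<\alpha'\le1$, and assume
\begin{equation}\label{eq:angle}
\dist(\bu,\RR\bw)\ge\alpha'\qquad\text{for all }\bw\in S-Z.
\end{equation}
Then there is a semialgebraic $1$-Lipschitz function $F:\RR^d\to\RR$ such that:
\begin{enumerate}[(i)]
\item $F=0$ on $Z$ and $F\ge0$ on $S$;
\item $\ip{\bg}{\bu}\ge\alpha$ for all $\bx\in\RR^d$ and $\bg\in\partial F(\bx)$;
\item if $\ip{\be_1}{\bu}>\alpha$, then $\be_1\in\partial F(\bq)$ for every
$\bq\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bP$ be the orthogonal projection onto $\bu^\perp$. Put
$s=\sqrt{1-\alpha^2}$, $s'=s\alpha/\alpha'<s$, and
\[
G(\bw)=\alpha\ip{\bu}{\bw}+s\norm{\bP\bw}.
\]
The function $G$ is $1$-Lipschitz by Cauchy--Schwarz, and
$G(\bw+\tau\bu)=G(\bw)+\alpha\tau$. For $\bw\in S-Z$, condition \eqref{eq:angle}
gives $\norm{\bP\bw}\ge\alpha'\norm{\bw}$, and hence
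$|\ip{\bu}{\bw}|\le s\norm{\bw}$. Therefore
\begin{equation}\label{eq:cone}
\alpha|\ip{\bu}{\bw}|\le s'\norm{\bP\bw},\qquad
G(\bw)\ge(s-s')\alpha'\norm{\bw}\qquad(\bw\in S-Z).
\end{equation}

\medskip\noindent\emph{The envelopes.}
Define
\[
F_+(\bx)=\inf_{\ba\in Z}G(\bx-\ba),\qquad F_-(\bx)=-\inf_{\bb\in S}G(\bb-\bx).
\]
For $\ba\in Z$ and $\bb\in S$, \eqref{eq:cone} and the triangle inequality give
\begin{align*}
G(\bx-\ba)+G(\bb-\bx)
&=\alpha\ip{\bu}{\bb-\ba}+s\bigl(\norm{\bP(\bx-\ba)}+\norm{\bP(\bb-\bx)}\bigr)\\
&\ge(s-s')\bigl(\norm{\bP(\bx-\ba)}+\norm{\bP(\bb-\bx)}\bigr).
\end{align*}
Thus both envelopes are finite, and
\begin{equation}\label{eq:gap}
F_+(\bx)-F_-(\bx)\ge2(s-s')\dist(\bP\bx,\bP S)\ge0.
\end{equation}
They are $1$-Lipschitz and satisfy $F_\pm(\bx+\tau\bu)=F_\pm(\bx)+\alpha\tau$ for
all real $\tau$. Taking $\ba=\bx$ or $\bb=\bx$ shows that $F_+\le0$ on $Z$ and
$F_-\ge0$ on $S$. Consequently, every function between $F_-$ and $F_+$
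satisfies~(i).

\medskip\noindent\emph{Definition of $F$.}
If $\ip{\be_1}{\bu}\le\alpha$, take $F=F_+$. Otherwise, use \eqref{eq:cone} to choose
$r>0$ with $r<G(\bq-\bq')$ for all distinct $\bq,\bq'\in Q$, and set
\[
H(\bx)=\min_{\bq\in Q}\max\bigl\{\ip{\be_1}{\bx-\bq},\,G(\bx-\bq)-r\bigr\},
\qquad F=\min\bigl\{F_+,\max\{F_-,H\}\bigr\}.
\]
In both cases $F_-\le F\le F_+$. Each function entering these formulas is
$1$-Lipschitz and increases along $\bu$ at rate at least $\alpha$. Minima and maxima
preserve both properties. Hence $F^\circ(\bx;-\bu)\le-\alpha$, which gives~(ii). The
function $F$ is semialgebraic by the Tarski--Seidenberg theorem.

\medskip\noindent\emph{The prescribed subgradient.}
Assume $\ip{\be_1}{\bu}>\alpha$ and fix $\bq\in Q$. At $\bx=\bq$, the two entries of
the maximum indexed by $\bq$ are $0$ and $-r$, while all other maxima are positive.
Hence $H(\bx)=\ip{\be_1}{\bx-\bq}$ near $\bq$.

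The set $\bP S$ is a finite union of proper flats in $\bu^\perp$, so it is closed and
nowhere dense there. Choose $\bx_i\to\bq$ with $\bP\bx_i\notin\bP S$. Let
$F_0=(F_-+F_+)/2$, and put
\[
\tau_i=\frac{F_0(\bx_i)-\ip{\be_1}{\bx_i-\bq}}{\ip{\be_1}{\bu}-\alpha},\qquad
\by_i=\bx_i+\tau_i\bu.
\]
Since $F_0(\bq)=0$, we have $\by_i\to\bq$. The choice of $\tau_i$ gives
$\ip{\be_1}{\by_i-\bq}=F_0(\by_i)$. As $\bP\by_i=\bP\bx_i$, inequality
\eqref{eq:gap} yields $F_-(\by_i)<H(\by_i)<F_+(\by_i)$ for large $i$. Near such a
point $F=H$, so $\partial F(\by_i)=\{\be_1\}$. Since the graph of $\partial F$ is
closed, (iii) follows.
\end{proof}

\section{The deterministic lower bound}\label{sec:lower}

Theorem~\ref{thm:lower} follows from Lemma~\ref{lem:direction} and the next
proposition, because $m>0$ implies $k\le d-2$.

\begin{proposition}[A resisting subspace oracle]\label{prop:resisting}
Assume $\delta<\Delta/L$ and $k\le d-2$. If $T+2$ is avoidable, then the conclusion
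of Theorem~\ref{thm:lower} holds.
\end{proposition}

\begin{proof}
Run the algorithm with the following responses. A restriction call receives the zero
function. A minimization call $(V,\psi)$ receives a fixed minimizer of $\psi$ and
the value $0$. A subgradient call receives $(0,L\be_1)$. Stop when the algorithm
outputs a point $\widehat\bx$ or asks for call $T+1$.

Form a configuration from the flats of the answered calls, the flat $\{\bx_0\}$, and
the flat $\{\widehat\bx\}$ if there is an output. For a minimization call, let $Z_i$
be the returned point; in all other cases let $Z_i=V_i$. Let $Q$ consist of $\bx_0$
and the points of the subgradient calls. The configuration has size at most $T+2$,
so there is a unit vector $\bv\perp\be_1$ with
$t':=\min_{i,j}\dist(\bv,W_{ij})>t$.

\medskip\noindent\emph{A fixed objective.}
Without subgradient calls, take $\bu=\bv$ and $\alpha'=t'$. With subgradient calls,
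take
\[
\bu=\frac{t'\be_1+\bv}{\sqrt{1+t'^2}},\qquad
\alpha'=\frac{t'}{\sqrt{1+t'^2}}=\ip{\be_1}{\bu}.
\]
In both cases $\alpha'>\theta$ by \eqref{eq:parameters}. The projection onto
$\be_1^\perp$ does not increase distances and sends $\bu$ to $(\alpha'/t')\bv$. For
$\bw\in V_j-Z_i$, it sends $\RR\bw$ into $W_{ij}$. This proves \eqref{eq:angle}.
Apply Lemma~\ref{lem:function} with $\alpha=(\theta+\alpha')/2$, and set
\[
f=\max\{LF,-\Delta\}.
\]
Then $f$ is semialgebraic and $f(\bx_0)=0$, so $f\in\mathcal F$.

Let $\bx\in S$. Since $F(\bx)\ge0$, we have $f=LF$ on the open ball of radius
$\Delta/L>\delta$ about $\bx$. Every $\bg\in\partial_\delta f(\bx)$ therefore
satisfies $\ip{\bg}{\bu}\ge L\alpha>\epsilon$. Thus $S$ contains no stationary
point.

\medskip\noindent\emph{Validity of the responses.}
The function $f$ vanishes on the flat of each restriction call. For a minimization
call with returned point $\by$, we have $f(\by)=0$ and
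\[
f(\bx)+\psi(\bx)\ge\psi(\bx)\ge\psi(\by)=f(\by)+\psi(\by)\qquad(\bx\in V).
\]
For a subgradient call at $\bq$, we have $f(\bq)=0$, and
Lemma~\ref{lem:function}(iii) gives $L\be_1\in\partial f(\bq)$. The recorded run is
therefore a run of the algorithm on $f$ with valid responses. All its flats, and its
output if there is one, lie in $S$.
\end{proof}

\section{Deterministic upper bounds}\label{sec:upper}

In this section we divide $f$ by $L$. Thus $f$ is $1$-Lipschitz, the tolerance is
$\theta$, and the initial gap is at most $\Delta/L$.

A \emph{piece} is a nonempty compact convex subset of a $k$-flat. A \emph{probe of
cost $N$} is a pair $(A,B)$ of unions of pieces, with at most $N$ pieces in total.
In the minimization models we require the pieces of $A$ to be points. After any
translation and dilation of a probe, $N$ calls suffice to maximize $f$ minus a
linear function over $A$ and to minimize it over $B$.

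Fix a point $\bx$, a number $0<\kappa\le1$, and a probe $(A,B)$ of cost $N$ with
$A,B\subseteq\BB_1$. In the next two subsections we assume the following property.
\begin{enumerate}
\item[(P)] If $\bx$ is not stationary, there are $\ba_*\in A$ and $\bb_*\in B$ with
$\norm{\ba_*-\bb_*}\le1$ such that $\ip{\bg}{\ba_*-\bb_*}\ge\kappa$ for all
$\bg\in\partial_\delta f(\bx)$.
\end{enumerate}
Property (P) forces $f$ to decrease between two points of a small copy of the probe.
This alone gives no descent from $\bx$, since both values may exceed $f(\bx)$. We
therefore search for a location and a scale at which a single affine function nearly
bounds $f$ from above on $A$ and from below on $B$. Its gradient will serve as a
substitute for a subgradient.

\subsection{Steepening a chord}

A \emph{chord} is a pair $(\by_-,\by_+)$ of distinct points whose values are known.
Denote its midpoint by $\bar\by$, its length by $\ell$, and the average of its two
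values by $\bar f$. Its direction and slope are
\[
\bw=\frac{\by_+-\by_-}\ell,\qquad\sigma=\frac{f(\by_+)-f(\by_-)}\ell\in[-1,1].
\]
The chord is \emph{interior} if $\BB_\ell(\bar\by)\subseteq\BB_\delta(\bx)$. For a
vector $\bz$, called the \emph{tilt}, let $K=\sigma+\ip{\bz}{\bw}$ be the slope of
$f+\ip{\bz}{\cdot}$ along the chord. Put $\bg=K\bw-\bz$ and
\begin{equation}\label{eq:potential}
\Psi=\max_{\beta\in\RR}\Bigl\{\beta\sigma-\tfrac12\norm{\beta\bw-\bz}^2\Bigr\}
=K\sigma-\tfrac12\norm{\bg}^2=\tfrac12\bigl(K^2-\norm{\bz}^2\bigr).
\end{equation}
The maximum is attained at $\beta=K$. Reversing a chord changes the sign of $K$ and
leaves $\bg$ and $\Psi$ unchanged. We always orient chords so that $K\ge0$; then
$K=\norm{\bz+\bg}$.

Set $r=\kappa/8$. For a chord with $K>0$, define
\[
\tau=\frac\ell{2K},\qquad
\phi(\bh)=\frac{f(\bar\by+\tau\bh)-\bar f}\tau-\ip{\bg}{\bh},
\]
and let $\widehat\bg$ be a unit vector with $\bg=\norm{\bg}\widehat\bg$. The chord
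\emph{passes the test} if
\begin{equation}\label{eq:test}
\max_{\ba\in A\cup\{-\widehat\bg\}}\phi(r\ba)\le r^2
\qquad\text{and}\qquad
\min_{\bb\in B\cup\{\widehat\bg\}}\phi(r\bb)\ge-r^2.
\end{equation}
One test costs at most $N+2$ calls.

\begin{lemma}[A steeper chord or a substitute subgradient]\label{lem:chord}
Assume \emph{(P)}, fix a tilt, and consider an interior chord with $K\ge3r$.
\begin{enumerate}[(i)]
\item If the test fails, its responses determine an interior chord whose value of
$\Psi$ is larger by at least $r^2/2$.
\item If the test is passed, then $\norm{\bg}\le9/8$. If moreover $\bx$ is not
stationary, then $\ip{\bg}{\ba_*-\bb_*}\ge3\kappa/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every tested point lies within distance $\tau r\le\ell/6$ of $\bar\by$, and hence in
$\BB_\delta(\bx)$.

(i) A failed test provides $\bh\in\BB_r$ with $|\phi(\bh)|>r^2$, together with the
value of $f$ at $\by=\bar\by+\tau\bh$. The chords $(\by_-,\by)$ and $(\by,\by_+)$
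have lengths in $[\ell/3,2\ell/3]$, and their midpoints lie within $\ell/3$ of
$\bar\by$. Both are therefore interior. Let $\Psi'$ and $\Psi''$ be their values of
\eqref{eq:potential}.

We have $\by_\pm=\bar\by\pm\tau(\bz+\bg)$ and $f(\by_\pm)=\bar f\pm\tau K\sigma$. For
each new chord, take $\beta$ in \eqref{eq:potential} to be its length divided by
$\tau$. This gives
\begin{align*}
\Psi'&\ge\frac{f(\by)-f(\by_-)}\tau-\tfrac12\norm{\bg+\bh}^2
=\Psi+\phi(\bh)-\tfrac12\norm{\bh}^2,\\
\Psi''&\ge\frac{f(\by_+)-f(\by)}\tau-\tfrac12\norm{\bg-\bh}^2
=\Psi-\phi(\bh)-\tfrac12\norm{\bh}^2.
\end{align*}
Hence $\max\{\Psi',\Psi''\}\ge\Psi+r^2/2$.

(ii) For $\ba$ and $\bb$ as in \eqref{eq:test}, the inequality
$\phi(r\ba)-\phi(r\bb)\le2r^2$ reads
\[
\frac{f(\bar\by+\tau r\ba)-f(\bar\by+\tau r\bb)}{\tau r}\le\ip{\bg}{\ba-\bb}+2r.
\]
For $(\ba,\bb)=(-\widehat\bg,\widehat\bg)$, the left side is at least $-2$, so
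$\norm{\bg}\le1+r\le9/8$. For $(\ba,\bb)=(\ba_*,\bb_*)$, it is at least $\kappa$ by
Lebourg's theorem and (P). Finally, $\kappa-2r=3\kappa/4$.
\end{proof}

\subsection{A descent step}

Algorithm~\ref{alg:step} uses the negative sum of the substitute subgradients both
as the trial direction and as the next tilt. An unsuccessful trial gives a chord with
a large tilted slope, from which Lemma~\ref{lem:chord} produces the next vector.

\begin{algorithm}[H]
\caption{Descent by chord steepening at $\bx$, with $f(\bx)$ known}\label{alg:step}
Set $\bz_0=\be_1$. For $j=0,1,2,\dots$, perform the following stage with tilt
$\bz_j$.
\begin{enumerate}
\item If $\norm{\bz_j}<3j\kappa/4$, stop and declare $\bx$ stationary.
\item Evaluate $f$ at $\bx'=\bx+\frac\delta2\bz_j/\norm{\bz_j}$. If
$f(\bx')\le f(\bx)-\kappa\delta/8$, stop and return $\bx'$.
\item Take the chord $(\bx,\bx')$. If $j\ge1$ and the final chord of stage $j-1$ has
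a larger value of $\Psi$ for the current tilt, take that chord instead.
\item While the current chord fails the test, replace it using
Lemma~\ref{lem:chord}(i).
\item Let $\bg_j$ be the vector $\bg$ of the current chord, and set
$\bz_{j+1}=-(\bg_0+\dots+\bg_j)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Cost of one descent step]\label{lem:step}
Assume \emph{(P)}. Algorithm~\ref{alg:step} stops within $14000(N+2)\kappa^{-4}$
calls. If it declares $\bx$ stationary, then $\bx$ is stationary.
\end{lemma}

\begin{proof}
Suppose that stage $j$ reaches line~3. Then $\norm{\bz_j}\ge3\kappa/4$, and
$(\bx,\bx')$ is an interior chord with slope greater than $-\kappa/4$. Lines~3 and~4
can only increase $\Psi$, and hence $K$. Every chord tested in this stage therefore
satisfies
\begin{equation}\label{eq:K}
K\ge\norm{\bz_j}-\kappa/4\ge\kappa/2=4r,
\end{equation}
so Lemma~\ref{lem:chord} applies. If $\bx$ is not stationary, then
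$\norm{\bz_j}\ge\ip{-\bz_j}{\ba_*-\bb_*}\ge3j\kappa/4$ for $j\ge1$. A declaration in
line~1 is thus correct.

\medskip\noindent\emph{Number of stages.}
For $j\ge1$ we have $\bz_{j+1}=\bz_j-\bg_j$. The final chord of stage $j$ has
$K=\norm{\bz_j+\bg_j}$. The parallelogram law and \eqref{eq:K} give
\[
\norm{\bz_{j+1}}^2=2\norm{\bz_j}^2+2\norm{\bg_j}^2-K^2
\le\bigl(\norm{\bz_j}+\kappa/4\bigr)^2+4.
\]
Since $\norm{\bz_1}\le9/8$, induction yields $\norm{\bz_j}\le j\kappa/4+2\sqrt j$
for $j\ge1$. Consequently, any stage that gets past line~1 has $j\le16\kappa^{-2}$
and $\norm{\bz_j}\le12/\kappa$.

\medskip\noindent\emph{Number of failed tests.}
We follow the value of $\Psi$ for the current chord and tilt through all stages. It
starts at a value of at least $-1/4$, by \eqref{eq:K}. Since $K\le1+\norm{\bz_j}$, it
never exceeds $12/\kappa+1/2$. Each failed test raises it by at least
$\kappa^2/128$.

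When the tilt changes from $\bz_j$ to $\bz_{j+1}$, insert the old maximizer
$\beta=K$ in \eqref{eq:potential}. The value of $\Psi$ for the final chord of stage
$j$ drops by at most
\[
\tfrac12\norm{\bg_j+\bz_j-\bz_{j+1}}^2\le\tfrac12\bigl(2\norm{\bg_j}+1\bigr)^2<6,
\]
where the term $1$ is needed only for $j=0$. Line~3 causes no further drop. The
number of failed tests is therefore at most
\[
\frac{128}{\kappa^2}\Bigl(\frac{12}\kappa+\frac34+\frac{96}{\kappa^2}\Bigr)
\le13952\,\kappa^{-4}.
\]
In addition, there are at most $17\kappa^{-2}$ passed tests and at most
$17\kappa^{-2}$ evaluations in line~2. Summing proves the bound.
\end{proof}

\subsection{Covers and query complexity}

It remains to supply probes with property (P). An \emph{$\eta$-cover} is a probe
$(A,B)$ with $A,B\subseteq\BB_2$ such that every point of $\BB_1$ lies within
distance $\eta$ of $A-B$.

\begin{proposition}[From a cover to an algorithm]\label{prop:cover}
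Suppose that there is an $\eta$-cover of cost $N$, and let $0<\mu\le\theta-c\eta$.
For an absolute constant $C$,
\[
\TT\le C\,N\Bigl(1+\frac\Delta{L\delta\mu}\Bigr)\cdot
\begin{cases}\mu^{-4}&\text{without subgradient calls},\\
\mu^{-5}&\text{with subgradient calls}.\end{cases}
\]
\end{proposition}

\begin{proof}
Let $(A_0,B_0)$ be the cover and let $\bx$ be the current point. Without subgradient
calls, put $\Gamma=\{\mathbf0\}$. With subgradient calls, request a subgradient at
$\bx$. If it is zero, output $\bx$. Otherwise, let $\be$ be its normalization, and
put $\Gamma=\{i\mu\be/2:i=0,1,\dots,\lfloor2/\mu\rfloor\}$. Define
\[
A=\tfrac13(cA_0+\Gamma),\qquad B=\tfrac13cB_0.
\]
This probe lies in $\BB_1$. Its cost is at most $N$ in the first case and $3N/\mu$
in the second.

Suppose that $\bx$ is not stationary, and take $\bu$ from \eqref{eq:separation}. In
the first case $\bu\in c\BB_1$. In the second case $\ip{\be}{\bu}>\theta$, because
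the returned subgradient has norm at most one. The component of $\bu$ orthogonal to
$\be$ then lies in $c\BB_1$, and its component along $\be$ lies within $\mu/2$ of
$\Gamma$. In both cases there are $\ba_*\in A$ and $\bb_*\in B$ with
\[
\norm{3(\ba_*-\bb_*)-\bu}\le c\eta+\mu/2\le\theta-\mu/2.
\]
Hence $\norm{\ba_*-\bb_*}\le1$, and
$3\ip{\bg}{\ba_*-\bb_*}\ge\theta-(\theta-\mu/2)$ for all
$\bg\in\partial_\delta f(\bx)$. This is (P) with $\kappa=\mu/6$.

Evaluate $f(\bx_0)$, and apply Algorithm~\ref{alg:step} repeatedly until a point is
declared stationary. Each move lowers the normalized objective by at least
$\kappa\delta/8$, so there are at most $48\Delta/(L\delta\mu)$ moves.
Lemma~\ref{lem:step} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Let $E$ be the span of the first $\lceil d/2\rceil$ coordinate vectors. Then
$(E\cap\BB_2,E^\perp\cap\BB_2)$ is a $0$-cover of cost $2$. Apply
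Proposition~\ref{prop:cover} without subgradient calls and with $\mu=\theta$.

(ii) Note that $0<\gamma\le\theta^2<1$, and put $M=\lceil2/\gamma\rceil$. Index the
coordinates cyclically by $0,\dots,d-1$. For $0\le j<M$, consider the window of $p$
consecutive coordinates beginning at $\lfloor jd/M\rfloor$. Coordinate $i$ belongs
to this window exactly when $jd/M\in[i-p+1,i+1)$ modulo $d$. This happens for at
least $\lfloor pM/d\rfloor$ values of $j$. By averaging, every vector has at least
the fraction $p/d-1/M$ of its squared norm in some window. Each point of $\BB_1$ is
thus within
\[
\eta=\sqrt{1-p/d+1/M}
\]
of its projection onto the coordinate subspace of some window.

For minimization calls, let $A=\{\mathbf0\}$ and let $B$ be the union of these
subspaces. For restriction calls, split each window into two halves of $k$
coordinates, and use the subspaces of the first halves for $A$ and those of the
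second halves for $B$. After intersection with $\BB_2$, either choice is an
$\eta$-cover of cost $2M\le6/\gamma$. Since $c^2\eta^2\le\theta^2-\gamma/2$, we have
$\theta-c\eta\ge\gamma/4$. Apply Proposition~\ref{prop:cover} with $\mu=\gamma/4$.
\end{proof}

\section{Conclusions and discussion}\label{sec:discussion}

At fixed parameters with $\delta<\Delta/L$, the exponential lower bound extends from
points to subspaces whenever $t^2<\lim(1-p/d)$. It gives way to a dimension-free
bound when the inequality is reversed. In the exponential range, the adversary that
always reports the value zero attains the optimal rate in all four models.

\subsection{Oracle information}

The models with subgradient calls contain the first-order oracle that returns a value
and one Clarke subgradient. They do not contain the full local oracle of
\cite{TianSo,DY}, and the lower bound uses the oracle's freedom to select a
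subgradient at a kink. This limitation is unavoidable: by
Proposition~\ref{prop:line}, exact line search combined with the entire Clarke
subdifferential gives a dimension-free bound at every accuracy.

Our bounds count subproblems and ignore the cost of solving them. This makes the
lower bounds stronger, but it means that the upper bounds are statements about
information. Algorithm~\ref{alg:step} also relies on exact responses, since its
chords shrink geometrically.

\subsection{Remaining questions}

At the threshold $t^2=\rho$, Theorem~\ref{thm:rate} and monotonicity in $\epsilon$
give $\TT=\exp(o(d))$. We do not know the precise order there. We also do not claim
that the power $\epsilon^{-5}$ in Theorem~\ref{thm:upper}(i) is optimal. It would be
interesting to know whether two blocks allow the power $\epsilon^{-3}$ achieved by
randomized first-order methods.

\appendix

\section{The exponential rates}\label{app:rate}

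We prove Theorem~\ref{thm:rate}. If $t^2>\rho$, then for large $d$ either
Theorem~\ref{thm:upper}(i) applies, or Theorem~\ref{thm:upper}(ii) applies with
$\gamma$ bounded away from zero. Assume from now on that $t^2<\rho$. Then
$d-p\to\infty$.

Let $\mathrm B$ denote the beta function. For $a,b\ge1/2$ with $a+b=n/2$, Stirling's
formula gives, uniformly,
\begin{equation}\label{eq:stirling}
\log\mathrm B(a,b)=a\log\frac a{a+b}+b\log\frac b{a+b}+O(\log n).
\end{equation}
Since $\int_0^\xi z^{a-1}(1-z)^{b-1}\,dz\ge\xi^a(1-\xi)^b/a$, the variable $X$ in
\eqref{eq:tail} also satisfies
\begin{equation}\label{eq:reverse}
\PP(X\le\xi)\ge\exp\Bigl(-\frac n2D\bigl(\tfrac mn,\xi\bigr)-O(\log n)\Bigr)
\qquad(0<\xi<1).
\end{equation}

We use two standard covering facts. For $0<\nu<1$, the unit ball of $\RR^n$ contains
a $\nu$-net of at most $(3/\nu)^n$ points. Also, if a random trial succeeds for each
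of $J$ targets with probability at least $\pi$, then some list of
$\lfloor\pi^{-1}\log J\rfloor+1$ outcomes contains a success for every target, by the
union bound. Apply these facts to uniformly random $k$-dimensional subspaces of
$\RR^n$, where $k<n$. By \eqref{eq:reverse}, for fixed $\xi$ and $\nu$ there is a
family of at most
\begin{equation}\label{eq:family}
\exp\Bigl(\frac n2D\bigl(1-\tfrac kn,\xi\bigr)+O(\log n)\Bigr)
\end{equation}
such subspaces with every net point within $\sqrt\xi$ of one of them. The covers
built below do not depend on $f$ and are fixed in advance, so the resulting
algorithms are deterministic.

\subsection{Restriction calls}

Theorem~\ref{thm:lower} gives $\liminf d^{-1}\log\TT\ge\frac14D(\rho,t^2)$.

For the reverse inequality, fix $\xi,\nu>0$ with $\eta:=\sqrt\xi+\nu<t$. Split
$\RR^d$ into orthogonal subspaces $H_1,H_2$ of dimensions $\lceil d/2\rceil$ and
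$\lfloor d/2\rfloor$. Choose a family as in \eqref{eq:family} in each. By
homogeneity, every $\bv_i\in H_i$ is within $\eta\norm{\bv_i}$ of a member of the
$i$th family. Let $A$ and $B$ be the unions of the two families, intersected with
$\BB_2$.

Given $\bv=\bv_1+\bv_2\in\BB_1$, let $\ba$ and $-\bb$ be the projections of $\bv_1$
and $\bv_2$ onto such members. Then
\[
\norm{\ba-\bb-\bv}^2\le\eta^2\bigl(\norm{\bv_1}^2+\norm{\bv_2}^2\bigr)\le\eta^2.
\]
Since $1-k/\dim H_i\to\rho$, this $\eta$-cover has cost
$\exp(\frac d4D(\rho,\xi)+o(d))$. Apply Proposition~\ref{prop:cover} with
$\mu=c(t-\eta)$, which does not depend on $d$. We obtain
$\limsup d^{-1}\log\TT\le\frac14D(\rho,\xi)$, and we let $\xi\uparrow t^2$.

\subsection{Minimization calls}

Put $R=\frac12D(\rho,\xi_*)=\frac\rho2\log(\xi_*/t^2)$.

\medskip\noindent\emph{Lower bound.}
We refine Lemma~\ref{lem:direction}. For a fixed $j$, all the spaces $W_{ij}$ are
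obtained by adding one vector to the projected direction space of $V_j$. After
enlarging them within $\be_1^\perp$, we may assume that $E_j\subset W_{ij}$, where
$\dim E_j=k$ and $\dim W_{ij}=k+1$. For a uniform unit vector $\bv\in\be_1^\perp$,
let
\[
X_j=\dist(\bv,E_j)^2,\qquad Y_{ij}=\dist(\bv,W_{ij})^2,\qquad m=d-k-2.
\]
By \eqref{eq:tail}, $\pi_1:=\PP(X_j\le\xi_*)\le\exp(-dR+o(d))$.

Writing $\bv$ as a normalized Gaussian vector shows that $X_j$ and $Y_{ij}/X_j$ are
independent, with laws $\operatorname{Beta}(\frac{m+1}2,\frac k2)$ and
$\operatorname{Beta}(\frac m2,\frac12)$. The second law stochastically dominates
$\operatorname{Beta}(\frac m2,1)$, so $\PP(Y_{ij}/X_j\le y)\le y^{m/2}$. Using
$\xi_*>t^2$, we get
\begin{align*}
\pi_2:=\PP(X_j>\xi_*,\ Y_{ij}\le t^2)
&\le\int_{\xi_*}^1\Bigl(\frac{t^2}z\Bigr)^{m/2}
\frac{z^{(m-1)/2}(1-z)^{k/2-1}}{\mathrm B(\frac{m+1}2,\frac k2)}\,dz\\
&\le\frac{2t^{m-1}(1-\xi_*)^{k/2}}{k\,\mathrm B(\frac{m+1}2,\frac k2)}.
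\end{align*}
By \eqref{eq:stirling}, the last expression equals
\[
\exp\Bigl(-\frac d2\bigl[D(\rho,\xi_*)+\rho\log(\xi_*/t^2)\bigr]+o(d)\Bigr)
=\exp(-2dR+o(d)).
\]
For a configuration of size at most $N$, condition \eqref{eq:avoid} fails with
probability at most $N\pi_1+N^2\pi_2$. Hence, for each $0<R'<R$, the integer
$\lfloor e^{dR'}\rfloor$ is avoidable when $d$ is large.
Proposition~\ref{prop:resisting} gives $\liminf d^{-1}\log\TT\ge R$.

\medskip\noindent\emph{Upper bound.}
Fix $\eta_0,\nu>0$ with $\eta:=\eta_0+2\nu<t$. Take a $\nu$-net of $\BB_1$ and a
family as in \eqref{eq:family}, with $n=d$ and $\xi=\xi_*$. The family has at most
$\exp(dR+o(d))$ members. Let $B$ be their union, intersected with $\BB_2$.

For a net point $\bv$, fix a member $E$ such that the projection
$\by=\bP_{E^\perp}\bv$ has norm at most $\sqrt{\xi_*}$. Say that $\ba\in\BB_1$
\emph{serves} $\bv$ if $\norm{\bP_{E^\perp}\ba-\by}\le\eta_0+\nu$. In that case
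$\bb=\bP_E(\ba-\bv)$ belongs to $B$, and $\norm{\ba-\bb-\bv}\le\eta_0+\nu$.

Draw $\ba$ with a uniform direction and an independent length $U$ uniform on
$[0,1]$. Then $\bP_{E^\perp}\ba=U\sqrt X\,\bn$. Here $U,X,\bn$ are independent, $\bn$
is a uniform unit vector in $E^\perp$, and $X$ is as in \eqref{eq:tail} with ambient
dimension $d$ and codimension $d-k$. The point $\ba$ serves $\bv$ whenever
\[
X\ge\xi_*,\qquad
\ip{\by}{\bn}\ge0\ \text{ and }\ \dist(\by,\RR\bn)\le\eta_0,\qquad
\bigl|U-\ip{\by}{\bn}/\sqrt X\bigr|\le\nu.
\]
The first event has probability $1-o(1)$ by \eqref{eq:tail}, since $\xi_*<\rho$. The
second is certain if $\by=\mathbf0$. Otherwise it holds whenever
$\ip{\by}{\bn}\ge0$ and $\dist(\bn,\RR\by)^2\le\eta_0^2/\xi_*$. By symmetry and
\eqref{eq:reverse}, applied in $E^\perp$, its probability is at least
$\exp(-\frac{d\rho}2\log(\xi_*/\eta_0^2)-o(d))$. Given the first two events,
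$\ip{\by}{\bn}/\sqrt X$ lies in $[0,1]$, so the third has probability at least $\nu$.

It follows that some set $A\subseteq\BB_1$ of at most
$\exp(\frac{d\rho}2\log(\xi_*/\eta_0^2)+o(d))$ points serves the whole net. Then
$(A,B)$ is an $\eta$-cover, and Proposition~\ref{prop:cover} gives
\[
\limsup_{d\to\infty}\frac{\log\TT}d
\le\max\Bigl\{R,\ \frac\rho2\log\frac{\xi_*}{\eta_0^2}\Bigr\}.
\]
Letting $\eta_0\uparrow t$ completes the proof of Theorem~\ref{thm:rate}. \qed

\section{Line search with the entire subdifferential}\label{app:line}

The following argument is the inner loop of \cite{Zhang,Davis} with a line search in
place of sampling, as in \cite{Jordan,KongLewis}. We include it only to mark the
limit of Theorem~\ref{thm:lower}.

\begin{proposition}[A dimension-free bound with both kinds of information]
\label{prop:line}
With minimization calls on lines and calls returning the entire set
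$\partial f(\bq)$, a deterministic algorithm finds a stationary point of every
$f\in\mathcal F$ in $O\bigl((L/\epsilon)^2(1+\Delta/(\delta\epsilon))\bigr)$ calls.
\end{proposition}

\begin{proof}
At the current point $\bx$, maintain $\bg\in\partial_\delta f(\bx)$, starting from an
element of $\partial f(\bx)$. Output $\bx$ if $\norm{\bg}\le\epsilon$. Otherwise, put
$\bv=\bg/\norm{\bg}$ and minimize $f(\bx-\tau\bv)+\epsilon\tau/2$ over
$\tau\in[0,\delta]$. If the oracle returns $\tau=\delta$, then $f$ has decreased by
at least $\delta\epsilon/2$, and we restart from the new point.

If $\tau<\delta$, then $\by=\bx-\tau\bv$ satisfies
$f^\circ(\by;-\bv)\ge-\epsilon/2$. So $\partial f(\by)$ contains a vector $\bg'$ with
$\ip{\bg'}{\bv}\le\epsilon/2$. Replace $\bg$ by $\bg+\beta(\bg'-\bg)$, where
$\beta=\norm{\bg}^2/(8L^2)$. The new squared norm is at most
\[
(1-\beta)\norm{\bg}^2+4\beta^2L^2=\norm{\bg}^2-\frac{\norm{\bg}^4}{16L^2}.
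\]
Thus $\norm{\bg}^{-2}$ grows by at least $1/(16L^2)$ with each replacement. There are
$O(L^2/\epsilon^2)$ replacements between restarts, and at most
$2\Delta/(\delta\epsilon)$ restarts.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BJLPS} S.~Bates, W.~B.~Johnson, J.~Lindenstrauss, D.~Preiss, and
G.~Schechtman, \emph{Affine approximation of Lipschitz functions and nonlinear
quotients}, Geom. Funct. Anal., 9 (1999), pp.~1092--1127.

\bibitem{Clarke} F.~H.~Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM,
Philadelphia, 1990.

\bibitem{DG} S.~Dasgupta and A.~Gupta, \emph{An elementary proof of a theorem of
Johnson and Lindenstrauss}, Random Structures Algorithms, 22 (2003), pp.~60--65.

\bibitem{Davis} D.~Davis, D.~Drusvyatskiy, Y.~T.~Lee, S.~Padmanabhan, and G.~Ye,
\emph{A gradient sampling method with complexity guarantees for Lipschitz functions
in high and low dimensions}, in NeurIPS, 2022.

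\bibitem{DY} Y.~Ding and Y.-x.~Yuan, \emph{Exponential deterministic query complexity
of Goldstein stationarity}, arXiv:2609.38082, 2026.

\bibitem{DY2} Y.~Ding and Y.-x.~Yuan, \emph{Deterministic oracle complexity for
Goldstein stationarity in nonsmooth nonconvex optimization with constraints},
arXiv:2611.06739, 2026.

\bibitem{Fitzpatrick} S.~Fitzpatrick, \emph{Differentiation of real-valued functions
and continuity of metric projections}, Proc. Amer. Math. Soc., 91 (1984),
pp.~544--548.

\bibitem{Goldstein} A.~A.~Goldstein, \emph{Optimization of Lipschitz continuous
functions}, Math. Program., 13 (1977), pp.~14--22.

\bibitem{GS} L.~Grippo and M.~Sciandrone, \emph{On the convergence of the block
nonlinear Gauss--Seidel method under convex constraints}, Oper. Res. Lett., 26
(2000), pp.~127--136.

\bibitem{Jordan} M.~I.~Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and M.~Zampetakis,
\emph{Deterministic nonsmooth nonconvex optimization}, in COLT, 2023.

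\bibitem{KongLewis} S.~Kong and A.~S.~Lewis, \emph{The cost of nonconvexity in
deterministic nonsmooth optimization}, Math. Oper. Res., 49 (2024).

\bibitem{Kornowski} G.~Kornowski, \emph{The exponential price of determinism in
nonsmooth nonconvex optimization}, arXiv:2609.23837, 2026.

\bibitem{LZJ} T.~Lin, Z.~Zheng, and M.~I.~Jordan, \emph{Gradient-free methods for
deterministic and stochastic nonsmooth nonconvex optimization}, in NeurIPS, 2022.

\bibitem{McShane} E.~J.~McShane, \emph{Extension of range of functions}, Bull. Amer.
Math. Soc., 40 (1934), pp.~837--842.

\bibitem{Novikoff} A.~B.~J.~Novikoff, \emph{On convergence proofs on perceptrons}, in
Proceedings of the Symposium on the Mathematical Theory of Automata, 1962,
pp.~615--622.

\bibitem{Powell} M.~J.~D.~Powell, \emph{On search directions for minimization
algorithms}, Math. Program., 4 (1973), pp.~193--201.

\bibitem{Preiss} D.~Preiss, \emph{Differentiability of Lipschitz functions on Banach
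spaces}, J. Funct. Anal., 91 (1990), pp.~312--345.

\bibitem{TianSo} L.~Tian and A.~M.-C.~So, \emph{No dimension-free deterministic
algorithm computes approximate stationarities of Lipschitzians}, Math. Program., 208
(2024).

\bibitem{Tseng} P.~Tseng, \emph{Convergence of a block coordinate descent method for
nondifferentiable minimization}, J. Optim. Theory Appl., 109 (2001), pp.~475--494.

\bibitem{Yuan} Y.-x.~Yuan, \emph{A review on subspace methods for nonlinear
optimization}, in Proceedings of the International Congress of Mathematicians, Seoul,
2014.

\bibitem{Zhang} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie,
\emph{Complexity of finding stationary points of nonconvex nonsmooth functions}, in
ICML, 2020.

\end{thebibliography}
\end{document}
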